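# The Podium Mechanism from One Uniform Variable and One Coin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pihur's Podium mechanism releases a bounded real number under $\epsilon$-differential privacy, without bias and with bounded output. We show that its noise at input $x$ can be written as $(u+h)U+W(x-U)$, where $U$ is uniform, $W$ is an independent centered coin, and $u,h$ are constants. The two faces of the coin give the two layers of the density. The two summands are uncorrelated, so the variance at every input takes one line. The privacy theorem, the optimal shape and both asymptotic regimes then follow without piecewise integration or computer algebra. We also show that, for every $\epsilon>0$, the variance is less than two thirds of that of the Staircase mechanism.

## I. Introduction

The Laplace mechanism [1] and the Staircase mechanism [2] add noise whose distribution does not depend on the input. When the input is known to lie in an interval of length $\Delta$, one can do better. Pihur's Podium mechanism [3] draws its output from a flat density carrying one raised step, and slides the step to make the mean equal to the input.

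The main result of [3] is spread over a derivation, three numbered theorems and a numerical comparison. It says the following.

1. For each value of a shape parameter $s$, the mechanism is unbiased, has bounded output and is $\epsilon$-differentially private (Theorem 1 there).
2. Its variance is largest at the ends of the input range. There it is an explicit function of $s$ with a unique minimizer $s^*$.
3. The variance behaves like $4\Delta^2/(3\epsilon^2)$ as $\epsilon\to0$, and its largest value is $\Theta(\Delta^2e^{-2\epsilon/3})$ as $\epsilon\to\infty$ (Theorems 2 and 3 there).
4. The variance is below those of the Laplace and Staircase mechanisms. For general $\epsilon$, this is supported in [3] by plots and a table.

We prove all four statements for the same mechanism. Privacy is immediate once the density is in hand, and we keep Pihur's argument for that step. The work lies in constructing the density and finding its variance, and this is the part we simplify.

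The same family has appeared under other names. The Piecewise Mechanism of Wang et al. [4] is the case $s=\epsilon/2$, and they note that it always improves on the Laplace mechanism. The mechanisms PM-OPT and PM-SUB of Zhao et al. [5] correspond to $s=s^*$ and $s=\epsilon/3$. Ma, Zhu and Wang [6] compute the moments of the whole family by integrating over its three pieces. Theirs is the most direct earlier derivation we know.

We borrow two ideas. The first is to split off a part of the output distribution that ignores the input, as in randomized response [7] and the privacy blanket [8]. The second is to remove bias by inverse probability weighting [9], [10]. Our contribution is to drive both parts of the mixture with the *same* uniform variable, which turns the noise into a sum of two uncorrelated terms.

Section II gives the definitions. Section III derives the representation and the variance, and Section IV describes sampling. Sections V and VI treat privacy and efficiency. Section VII compares the argument with earlier ones.

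## II. Background

Fix $\epsilon,\Delta>0$. Inputs lie in $I=[-\Delta/2,\Delta/2]$.

**Definition 1 ($\epsilon$-differential privacy).** A mechanism $\mathcal M$ is $\epsilon$-differentially private if
$$P(\mathcal M(x)\in S)\le e^\epsilon P(\mathcal M(x')\in S)$$
for all $x,x'\in I$ and all Borel sets $S$.

**Definition 2 (Laplace and Staircase Mechanisms).** Both mechanisms output $x+Z$. For the Laplace mechanism, $Z$ has density proportional to $e^{-\epsilon|z|/\Delta}$. For the Staircase mechanism with parameter $\gamma\in[0,1]$, it has density proportional to
$$g_\gamma(z)=\sum_{j\ge0}e^{-j\epsilon}\,\mathbf 1\{|z|<(j+\gamma)\Delta\}.$$

The Laplace variance is $V_{LM}=2\Delta^2/\epsilon^2$. Geng and Viswanath [2] show that the least Staircase variance over $\gamma$ is, with $b=e^{-\epsilon}$,
$$V_{SM}=\Delta^2\,\frac{2^{-2/3}b^{2/3}(1+b)^{2/3}+b}{(1-b)^2}
=\frac{\Delta^2}{2}\,\frac{1+\cosh^{2/3}(\epsilon/2)}{\cosh\epsilon-1}.\tag{1}$$
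This benchmark, which [3] also quotes, is the only result we take from the literature. It is used only for statement 4.

The identity $e^{-\epsilon|z|/\Delta}=\epsilon\int_0^1e^{-\epsilon\gamma}g_\gamma(z)\,d\gamma$ exhibits Laplace noise as a mixture of centered Staircase noises. Hence $V_{SM}\le V_{LM}$.

**Definition 3 (Podium Mechanism [3]).** For $s\in\mathbb R$, put
$$m=\frac{1+e^s+e^\epsilon+e^{\epsilon-s}}{e^\epsilon-1},\qquad w=\frac{\Delta m}{1+e^s}.$$
On input $x$, the output has a density $f_x$ supported on $mI$. It equals $de^\epsilon$ on a step $[t,t+w]\subseteq mI$ and $d$ on the rest of $mI$. Here $d$ makes the total mass $1$, and $t$ makes the mean $x$.

There is at most one such density, because the mass fixes $d$ and the mean is strictly increasing in $t$. Its existence is part of Lemma 1.

## III. The Podium Mechanism

### A. Parameterization by two numbers

Set
$$u=\frac{1+e^s}{e^\epsilon-1},\qquad h=\frac{1+e^{\epsilon-s}}{e^\epsilon-1}.$$
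Taking their sum and their product gives
$$m=1+u+h=(e^\epsilon-1)uh,\qquad w=h\Delta.\tag{2}$$

### B. Deriving the distribution and its variance

Let $U$ be uniform on $I$. Independently, let $W$ equal $u$ with probability $\frac1{1+u}$ and $-1$ with probability $\frac u{1+u}$. Then
$$EU=EW=0,\qquad EU^2=\Delta^2/12,\qquad EW^2=u.$$

**Lemma 1 (Representation).** *For every $s\in\mathbb R$ and $x\in I$, the variable*
$$Y=x+(u+h)U+W(x-U)\tag{3}$$
*has the Podium density $f_x$. Its variance is*
$$V_s(x)=(u+h)^2\,\frac{\Delta^2}{12}+u\Big(x^2+\frac{\Delta^2}{12}\Big).\tag{4}$$

*Proof.* Since $U$ and $W$ are centered and independent, the terms $(u+h)U$ and $W(x-U)$ are centered and uncorrelated. This gives $EY=x$ and (4).

If $W=-1$, then $Y=mU$ is uniform on $mI$. If $W=u$, then $Y=(1+u)x+hU$ is uniform on an interval of length $w$, which lies in $mI$ because $(1+u)+h=m$. The second layer has $1/u$ times the mass of the first and $h/m$ times its width. By (2), it is therefore $m/(uh)=e^\epsilon-1$ times as high. Stacking the layers gives two levels in the ratio $e^\epsilon$, as Definition 3 requires. ∎

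### C. Choosing the shape

By (4), the variance increases with $|x|$. Its largest value is
$$\overline V(s):=V_s(\pm\Delta/2)=\frac{\Delta^2}{12}\big((u+h)^2+4u\big).\tag{5}$$

**Lemma 2 (Optimal Shape).** *We have*
$$\overline V(s)=\frac{\Delta^2}{12}\,\frac{\cosh(2s-\epsilon)+4\cosh s+3}{\cosh\epsilon-1}.\tag{6}$$
*This function has a unique minimizer $s^*$. It lies in $(0,\epsilon/3)$ and is the only real solution of*
$$\sinh(2s-\epsilon)+2\sinh s=0.\tag{7}$$

*Proof.* Multiplying $(u+h)^2+4u$ by $(e^\epsilon-1)^2$ gives
$$(2+e^s+e^{\epsilon-s})^2+4(1+e^s)(e^\epsilon-1)
=e^{2s}+e^{2\epsilon-2s}+4e^{\epsilon+s}+4e^{\epsilon-s}+6e^\epsilon.$$
Dividing by $(e^\epsilon-1)^2=2e^\epsilon(\cosh\epsilon-1)$ yields (6). The function (6) is strictly convex, and its derivative is a positive multiple of the left side of (7). That side equals $-\sinh\epsilon<0$ at $s=0$ and $\sinh(\epsilon/3)>0$ at $s=\epsilon/3$. ∎

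As in [3], we call $s=s^*$ the *exact* version and $s=\epsilon/3$ the *approximate* version.

## IV. Sampling with One Coin

Lemma 1 is also an algorithm. After computing $u$ and $h$ once, each input $x$ is handled in two steps.

1. Draw $U$ uniformly from $I$.
2. With probability $1/(1+u)$, return $(1+u)x+hU$. Otherwise return $(1+u+h)U$.

No proof below needs $s^*$ in radicals. Since [3] gives such a formula, we include one, obtained by Ferrari's method. With $q=e^\epsilon$ and $z=e^s$, equation (7) reads
$$z^4+2qz^3-2qz-q^2=0.$$
Let $A$ be the real cube root of $4(q^2-q^4)$, and put
$$Q=\sqrt{q^2+A^2/4},\qquad R=\frac{q(A+2)}{2Q}.$$
The choice of $A$ gives $q^2(A+2)^2=(q^2+A)(4q^2+A^2)$, that is, $R^2=q^2+A$. The quartic therefore equals $(z^2+qz+A/2)^2-(Rz+Q)^2$. Its factor $z^2+(q-R)z+A/2-Q$ has a negative constant term, and hence a positive root. By Lemma 2, this root is
$$e^{s^*}=\tfrac12\Big(R-q+\sqrt{(q-R)^2+4Q-2A}\Big).$$
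The sign of $R$ takes care of the two cases distinguished in [3].

## V. Privacy of the Mechanism

**Theorem 1 (Privacy).** *For every $s$, all $x,x'\in I$ and all $y\in mI$,*
$$e^{-\epsilon}\le\frac{f_x(y)}{f_{x'}(y)}\le e^\epsilon.$$
*In particular, the Podium mechanism is $\epsilon$-differentially private.*

*Proof.* By Lemma 1, every $f_x$ vanishes off $mI$ and takes only the values $d$ and $de^\epsilon$ on it, where $d=u/((1+u)m\Delta)$ does not depend on $x$. This bounds the ratio. Integrating over $S$ gives Definition 1. ∎

## VI. Efficiency of the Mechanism

Both limiting regimes can be read off from the sizes of $u$ and $h$. We write $F\sim G$ when $F/G\to1$.

**Theorem 2 (High Privacy Regime).** *For both versions, uniformly in $x\in I$,*
$$V_s(x)\sim\frac43\,\frac{\Delta^2}{\epsilon^2}\qquad(\epsilon\to0).$$

*Proof.* In both versions $0<s\le\epsilon/3$, so $\epsilon u\to2$ and $\epsilon h\to2$. By (4), $\epsilon^2V_s(x)\to16\Delta^2/12$ uniformly on $I$. ∎

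**Theorem 3 (Low Privacy Regime).** *As $\epsilon\to\infty$, both versions have largest variance $\Theta(\Delta^2e^{-2\epsilon/3})$. More precisely,*
$$\overline V(\epsilon/3)\sim\tfrac5{12}\,\Delta^2e^{-2\epsilon/3},\qquad
\overline V(s^*)\sim2^{-4/3}\,\Delta^2e^{-2\epsilon/3}.$$

*Proof.* Fix $c>0$ and take $s=\epsilon/3-\log c$. Then $u\sim c^{-1}e^{-2\epsilon/3}$ and $h\sim ce^{-\epsilon/3}$, so (5) gives
$$\overline V(s)\sim\frac{c^2+4/c}{12}\,\Delta^2e^{-2\epsilon/3}.$$
The choice $c=1$ proves the first claim, and $c=2^{1/3}$ proves the upper bound in the second.

For the lower bound, (2) gives $uh>e^{-\epsilon}$ for every $s$. By the inequality of arithmetic and geometric means,
$$\frac{\overline V(s)}{\Delta^2}>\frac{h^2+2u+2u}{12}\ge\frac{(2uh)^{2/3}}{4}>2^{-4/3}e^{-2\epsilon/3}.\qquad∎$$

This completes the proofs of the three numbered theorems of [3]. The next theorem proves the comparison that is made numerically there.

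**Theorem 4 (All Privacy Regimes).** *For both versions, every $\epsilon>0$ and every $x\in I$,*
$$V_s(x)<\tfrac23V_{SM}\le\tfrac23V_{LM}.$$
*The constant $2/3$ cannot be lowered for either benchmark.*

*Proof.* In both versions $V_s(x)\le\overline V(\epsilon/3)$. Write $\cosh(\epsilon/3)=1+y$ with $y>0$, and let $C=\cosh^{2/3}(\epsilon/2)$. By (1) and (6),
$$\frac{\overline V(\epsilon/3)}{V_{SM}}=\frac{8+5y}{6(1+C)}.$$
It therefore suffices to show $4C>4+5y$. We have $2C^3=1+\cosh\epsilon$ and $\cosh\epsilon=4(1+y)^3-3(1+y)$. Hence
$$\begin{aligned}(4C)^3&=64+288y+384y^2+128y^3\\&>64+240y+300y^2+125y^3=(4+5y)^3.\end{aligned}$$
Finally, Theorem 2 gives $V_s(x)/V_{SM}\ge V_s(x)/V_{LM}\to2/3$ as $\epsilon\to0$. ∎

## VII. Comparison with Earlier Derivations

The derivation in [3] works at the input $\Delta/2$ and cuts the density into two adjacent pieces. It finds their weights, means and variances, solves for $d$ and $m$, and combines the results, with intermediate algebra left to a symbolic calculator. The behavior at intermediate inputs is stated without proof. The derivation in [6, Theorems 2 and 3] covers all inputs. It integrates $y$ and $y^2$ over three pieces with moving endpoints, and then simplifies the resulting squares and cubes.

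The representation (3) removes these computations. Total mass $1$ and mean $x$ hold by construction, and the only moments needed are $EU^2$ and $EW^2$. The variance also arrives in a form that explains the answer. For large $\epsilon$, one is essentially minimizing $h^2+4u$ subject to $uh\approx e^{-\epsilon}$. This accounts for the exponent $2/3$, and for the rule $s\approx\epsilon/3$ that [3] reads from a plot.

As a numerical check, take $\epsilon=\Delta=1$. Section IV gives $e^{s^*}\approx1.28876$, so $u\approx1.33200$, $h\approx1.80950$ and $m\approx4.14150$. Then $\overline V(s^*)/V_{LM}\approx0.633$ and $V_{s^*}(0)/\overline V(s^*)\approx0.737$. These values agree with Tables I and II of [3].

## VIII. Discussion

We obtained the Podium distribution and its variance from a single identity, and deduced the results of [3] from it. The low privacy rate, which [3] proves for $s=\epsilon/3$, is covered here for both versions and with sharp constants.

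The formulas also correct some side remarks in [3].

- The variance saving tends to one third as $\epsilon\to0$. This agrees with the body of [3], but not with the 50–70% in its abstract.
- The Podium and Staircase variances agree only in order of magnitude as $\epsilon\to\infty$. By (1) and Theorem 3, $\overline V(s^*)/V_{SM}\to2^{-2/3}\approx0.63$. The ratio to the Laplace variance is $\Theta(\epsilon^2e^{-2\epsilon/3})$.
- Of the three expressions displayed in [3] for the variance at $x=0$, the first agrees with (4). The other two omit the contribution of the step.

We make no claim of optimality among all unbiased private mechanisms. For that problem, see the certified numerical bounds of Baek, Kim and Chung [11] and the exact solution for small $\epsilon$ by Park, Yoon and Lee [12].

## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Theory of Cryptography Conference*, 2006, pp. 265–284.

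[2] Q. Geng and P. Viswanath, "The optimal noise-adding mechanism in differential privacy," *IEEE Trans. Inf. Theory*, vol. 62, pp. 925–951, 2016.

[3] V. Pihur, "The Podium mechanism: Improving on the Laplace and Staircase mechanisms," arXiv:1905.00191, 2019.

[4] N. Wang, X. Xiao, Y. Yang, J. Zhao, S. C. Hui, H. Shin, J. Shin, and G. Yu, "Collecting and analyzing multidimensional data with local differential privacy," in *Proc. IEEE ICDE*, 2019, pp. 638–649.

[5] Y. Zhao, J. Zhao, M. Yang, T. Wang, N. Wang, L. Lyu, D. Niyato, and K.-Y. Lam, "Local differential privacy based federated learning for Internet of Things," arXiv:2004.08856, 2020.

[6] F. Ma, R. Zhu, and P. Wang, "OPTT: Optimal piecewise transformation technique for analyzing numerical data under local differential privacy," arXiv:2112.04745, 2021.

[7] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *J. Amer. Statist. Assoc.*, vol. 60, pp. 63–69, 1965.

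[8] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," arXiv:1903.02837, 2019.

[9] D. G. Horvitz and D. J. Thompson, "A generalization of sampling without replacement from a finite universe," *J. Amer. Statist. Assoc.*, vol. 47, pp. 663–685, 1952.

[10] J. M. Robins, A. Rotnitzky, and L. P. Zhao, "Estimation of regression coefficients when some regressors are not always observed," *J. Amer. Statist. Assoc.*, vol. 89, pp. 846–866, 1994.

[11] I. Baek, M. Kim, and Y. D. Chung, "Certifiably optimal mechanisms for numerical data under local differential privacy," arXiv:2510.11116.

[12] H.-Y. Park, S.-M. Yoon, and S.-H. Lee, "Exact minimax risk for locally private unbiased mean estimation in the high-privacy regime," arXiv:2612.46025.
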